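\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{A Fibonacci law for batched thresholding\\ and best arm identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{how much adaptivity} is needed for optimal pure exploration with a fixed budget $T$. For the thresholding bandit problem with $K$ arms and complexity $H$, a fully sequential learner can make its probability of error $\exp(-cT/H)$. We prove that if the samples are collected in $R$ batches, the optimal exponent is divided by $K^{1/(F_{R+2}-1)}$, up to universal constants, where $F_n$ is the $n$-th Fibonacci number. For finding the best arm, or the $M$ best arms, the factor is $\log K+K^{1/(F_{R+2}-1)}$. In all these problems, about $\log_\varphi\log K$ batches, with $\varphi$ the golden ratio, are therefore necessary and sufficient to match fully sequential learners. Our algorithm gives part of each batch to the arms whose empirical means have just moved. The upper and lower bounds are non-asymptotic, and also describe how the number of batches depends on the target probability of error.
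\end{abstract}

\section{Introduction}

This paper is about \textit{fixed budget pure exploration with few rounds of interaction}. A learner may draw $T$ samples from $K$ arms with unknown means. In the \textit{Thresholding Bandit Problem (TBP)} it must then return the arms whose means exceed a given threshold. In the \textit{TopM problem} it must return the $M$ arms with the largest means. The case $M=1$ is best arm identification.

The difficulty of both problems is measured by the sum $H$ of the inverse squared gaps. We say that a strategy pays a \textit{price} $P$ if its probability of error decays like $\exp(-T/(PH))$ or faster on every problem. \citet{LGC} proved that their algorithm APT pays a constant price for the TBP, which is optimal; the constant was improved by \citet{ODGP}. For best arm identification the optimal price is of order $\log K$ \citep{ABM,CL}.

These strategies interact with the arms many times. APT looks at each sample before choosing the next one. Successive Rejects and its extensions use about $K$ phases \citep{ABM,BWV,CLKLC}, and Sequential Halving uses $\log_2K$ \citep{KKS}. The guarantee of the recent Almost Tracking algorithm asks for order $K\log K$ batches \citep{KJH}. In clinical trials, laboratory screens and crowd-sourcing, however, many samples can be collected in parallel, and it is the number $R$ of successive \textit{batches} that takes time \citep{PRCS}. With $R$ batches, the best price we know of is of order $RK^{1/R}$ and is obtained by elimination \citep{KZ}. The lower bounds of \citet{TZZ} and \citet{KZ}, which concern a constant probability of error, suggest that this cannot be improved much. Table~\ref{t:old} summarizes the situation.

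\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|c}
\hline
Algorithm & Problem & Batches & Price\\ \hline\hline
APT & TBP & up to $T$ & $1$\\
Successive Accepts and Rejects & TopM & $K-1$ & $\log K$\\
Sequential Halving & best arm & $\lceil\log_2K\rceil$ & $\log K$\\
Batched elimination & TBP, TopM & $R$ & $RK^{1/R}$\\ \hline
\end{tabular}
\caption{Known upper bounds on the price, up to constants.}\label{t:old}
\end{table}

We determine the optimal price for every $K$ and $R$, up to universal constants, and it is much smaller. Write
\[
f_R=F_{R+2}-1,\qquad\text{so that}\qquad f_1,f_2,f_3,\ldots=1,\,2,\,4,\,7,\,12,\,20,\,33,\ldots
\]
Our results are in Table~\ref{t:new}. Three batches give a price $K^{1/4}$ rather than $K^{1/3}$, and five batches give $K^{1/12}$. The exponent of APT is reached with $\log_\varphi\log K$ batches, where $\varphi=(1+\sqrt5)/2$. The exponent of Sequential Halving is reached with exponentially fewer batches than it uses.

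\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||c|c}
\hline
Problem & Optimal price with $R$ batches & Batches needed for the sequential price\\ \hline\hline
TBP & $\Theta\big(K^{1/f_R}\big)$ & $\log_\varphi\log K+O(1)$\\
TopM, any $M$ & $\Theta\big(\log K+K^{1/f_R}\big)$ & $\log_\varphi(\log K/\log\log K)+O(1)$\\ \hline
\end{tabular}
\caption{Our results. Each entry is both an upper and a lower bound.}\label{t:new}
\end{table}

The price describes large budgets, but our bounds hold for finite ones. They show that reaching a probability of error $e^{-L}$ with a budget of the optimal order takes
\[
(1+o(1))\Big(\log_\varphi\log K+\frac{\log K}{\log L}\Big)
\]
batches, when $L$ exceeds every fixed power of $\log K$. The second term explains why our results are compatible with the earlier lower bounds.

Section~\ref{s:tbp} presents the setting, the lower bound and the algorithm for the TBP. Section~\ref{s:ext} treats the TopM problem and the number of batches at a finite budget. All proofs are in Appendix~\ref{s:proofs}.

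\section{The Batched Thresholding Bandit Problem}\label{s:tbp}

\subsection{Problem formulation}

\paragraph{Learning setting} There are $K\ge2$ arms. Arm $k$ produces independent samples with mean $\mu_k$ that are $\sigma$-sub-Gaussian, that is, $\E e^{t(X-\mu_k)}\le e^{\sigma^2t^2/2}$ for all $t$. A problem is called \textit{Gaussian} if all arms are Gaussian with variance $1$.

At the start of each of its $R$ batches, an \textit{$R$-batch algorithm} decides how many times each arm will be pulled in that batch. It may use the earlier batches and internal randomness. It makes at most $T$ pulls in total, and may choose the lengths of the batches adaptively. We write $T_k(r)$ for the number of pulls of arm $k$ in the first $r$ batches, and $\hat\mu_k(r)$ for their average. The letters $c,C$ denote positive universal constants.

\paragraph{Objective} The learner knows a threshold $\tau$, which is not one of the means. After the last batch it must output the set $\{k:\mu_k>\tau\}$. We write $\err(T)$ for the probability that it fails.

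\paragraph{Problem complexity} Let $\Delta_k=|\mu_k-\tau|$, let $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ be the ordered gaps, and set
\[
H=\sum_k\Delta_k^{-2},\qquad H_2=\max_j\,j\,\Delta_{(j)}^{-2}\le H .
\]
The \textit{price} of a family of algorithms, one for each budget, is
\[
\sup_{\text{Gaussian problems}}\ \limsup_{T\to\infty}\ \frac{T}{H\log(1/\err(T))}.
\]
This is the maximal difficulty ratio of \citet{D}, and the inverse of the minimax rate of \citet{KTH}. We write $\Pi_{\rm TBP}(K,R)$ for its infimum over families of $R$-batch algorithms.

\paragraph{The recursion} For real numbers $P,N\ge1$, define $u_i=u_i(P,N)$ by
\begin{equation}\label{e:rec}
u_{-1}=u_0=1,\qquad u_i=P\,u_{i-1}\min(u_{i-2},N)\quad(i\ge1).
\end{equation}
Let $P_R(K,N)$ be the unique $P\ge1$ such that $u_R(P,N)=K$. It is non-increasing in $N$. Since $f_i=1+f_{i-1}+f_{i-2}$ and $f_{-1}=f_0=0$, its extreme values are
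\[
P_R(K,1)=K^{1/R},\qquad P_R(K,N)=K^{1/f_R}\quad\text{for }N\ge K .
\]
One should think of $N$ as the number of arms that can deviate simultaneously on an event whose probability is the target probability of error.

\subsection{A lower bound}

\begin{theorem}\label{t:lb}
Let $K\ge2$, $R\ge1$, $T\ge1$ and $L\ge1$. For any $R$-batch algorithm there is a Gaussian problem such that
\[
T\ \ge\ c\,L\,H\,P_R(K,R^8L)\qquad\text{and}\qquad\err(T)\ \ge\ \tfrac18e^{-L}.
\]
If $L=T\ge K$, this problem can be taken from a finite set that does not depend on $T$.
\end{theorem}

Here is the idea when $L$ is large. Take nested sets of arms of sizes $K=m_R\ge\dots\ge m_0=1$. The arms whose smallest set has size $m_i$ get a squared gap of about $m_i$, so that each layer contributes about $1$ to $H$. Number the batches backwards, from $R$ to $1$.

Before batch $i$ the learner has located the set of size $m_i$, and can spend about $T/m_i$ pulls on each of its arms. During batch $i$, the $m_{i-2}$ innermost arms imitate the other arms of the set of size $m_{i-1}$. The learner thus advances by one layer only. The imitation costs a Kullback--Leibler divergence of about $m_{i-2}\cdot(T/m_i)\cdot m_{i-1}$. This equals $T/P$ when $m_i=Pm_{i-1}m_{i-2}$, which is~\eqref{e:rec}.

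\subsection{Algorithm BAPS and associated upper bound}

We now introduce BAPS (Batched Allocation by Plug-in and Surprise). It has an optional input $\zeta\ge0$, a noise floor, which may be set to $0$.

\paragraph{Algorithm} After batch $r$, the algorithm computes the \textit{evidence} of each arm and, if $r\ge2$, its \textit{surprise}:
\begin{equation}\label{e:BD}
B_k(r)=T_k(r)\big(\hat\mu_k(r)-\tau\big)^2+\zeta,\qquad
D_k(r)=T_k(r-1)\big(\hat\mu_k(r)-\hat\mu_k(r-1)\big)^2 .
\end{equation}
For $\zeta=0$ the evidence is the square of the index of APT. The next batch is shared according to two vectors of weights, each of sum at most $1$. The \textit{plug-in weights} are
\begin{equation}\label{e:a}
a_k=\min\Big\{\theta\,\frac{T_k(r)}{B_k(r)},\ \sqrt{T_k(r)/T}\Big\}.
\end{equation}
Here $1/0=\infty$, and $\theta\in(0,\infty]$ is the largest value such that $\sum_ka_k\le1$. If there is no such value we set $a=0$. The \textit{surprise weights} are
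\begin{equation}\label{e:b}
b_k=\frac{(D_k(r)-4\zeta)_+}{\sum_l(D_l(r)-4\zeta)_+},
\end{equation}
with $b=0$ if $r=1$ or if the denominator vanishes.

\begin{algorithm}[ht]
\caption{BAPS}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\tau$, $T$, $R$, $\zeta$
\STATE Batch $1$: pull each arm $\lceil T/(4K)\rceil$ times
\FOR{$r=2$ \textbf{to} $R$}
\STATE Compute $a$ and $b$ from the first $r-1$ batches, using \eqref{e:a} and \eqref{e:b}
\STATE Batch $r$: with $i=R-r+1$, pull each arm $k$ exactly $\lceil T(a_k+b_k)/(16i^2)\rceil$ times
\ENDFOR
\STATE \textbf{Output:} $\{k:\hat\mu_k(R)\ge\tau\}$
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $T/2+KR$ pulls, so it respects the budget when $T\ge2KR$.

\begin{theorem}\label{t:ub}
Let $T\ge2KR$, and assume that the arms are $\sigma$-sub-Gaussian.
\begin{enumerate}
\item[(i)] With $\zeta=0$, BAPS satisfies
\[
\err(T)\le2^{KR/2}\exp\Big(-\frac{c\,T}{\sigma^2H\,K^{1/f_R}}\Big).
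\]
\item[(ii)] Let $\ell=R^3\log(2KR)$. With $\zeta=4\sigma^2R\log(2KR)$, BAPS satisfies $\err(T)\le e^{-L}$ for every $L\ge\ell$ such that
\[
T\ \ge\ C\sigma^2L\,H\,P_R(K,L/\ell).
\]
\end{enumerate}
\end{theorem}

The two kinds of weights work together as follows. Normalize $H=1$, suppose that the noise can produce a total squared deviation of $T/P$, and follow an arm that ends up misclassified. Let $w_r=T_k(r)/T$, and let $g$ be its squared empirical gap after batch $r$. The plug-in weight gives $w_{r+1}\gtrsim1/g$. With so many samples, the noise cannot maintain a false gap of this size. The empirical mean therefore moves, with a surprise of about $Tw_rg$. This is at least a fraction $Pw_rg$ of the total surprise, so $w_{r+2}\gtrsim Pw_rg$. Multiplying the two bounds removes $g$:
\[
w_{r+1}\,w_{r+2}\ \gtrsim\ P\,w_r .
\]
Thus $1/w_r$ grows backwards in time at least as fast as the sequence in the lower bound. The square root in~\eqref{e:a} prevents arms that falsely appear close to $\tau$ from taking the whole batch.

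Combining the two theorems gives the optimal price.

\begin{corollary}\label{c:tbp}
For all $K\ge2$ and $R\ge1$,
\[
c\,K^{1/f_R}\ \le\ \Pi_{\rm TBP}(K,R)\ \le\ C\,K^{1/f_R}.
\]
\end{corollary}

Since $f_R$ is of order $\varphi^R$, a constant price takes $\log_\varphi\log K+O(1)$ batches.

\subsection{Discussion}

\paragraph{What the algorithm needs to know} With $\zeta=0$, BAPS shares with APT the property of using neither $H$ nor $\sigma$. Unlike APT, it uses the budget $T$. Knowing the order of $H$ would not help, because the complexities of the problems in the proof of Theorem~\ref{t:lb} agree up to a constant factor.

\paragraph{Fixed phases and elimination} \citet{LGC} suspected that the algorithm CSAR of \citet{CLKLC} is sub-optimal because it rejects arms in phases of predetermined length. The batches of BAPS can be padded to lengths that depend only on $(T,K,R)$, so predetermined lengths alone are harmless. Elimination, on the other hand, is costly when there are few batches. Call an algorithm an \textit{elimination algorithm} if each batch pulls equally often the arms of an active set, pulls no other arm, and the active set can only shrink. The sets and the lengths may be adaptive.

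\begin{proposition}\label{p:elim}
Any family of $R$-batch elimination algorithms for the TBP has price at least $cK^{1/R}/R$.
\end{proposition}

For each fixed $R\ge3$, BAPS thus improves on all such algorithms by a power of $K$.

\paragraph{Optimality at a finite budget} Theorem~\ref{t:lb} and Theorem~\ref{t:ub}(ii) involve the same function $P_R(K,\cdot)$, evaluated at $R^8L$ and at $L/\ell$. Only $R\le\lceil\log_2K\rceil$ is of interest, since $P_R\le2$ from there on. The two arguments then differ by a power of $\log K$. We do not close this gap, which disappears for $L\ge K\ell$, and we make no claim for $L<\ell$. The constants in our proofs are large and have not been optimized.

\paragraph{Comparison with existing results} Nested families of hard problems are a standard tool for lower bounds on the number of rounds \citep{AAAK,TZZ,KZ}. Changes of measure that vary from batch to batch appear in \citet{KTH}. Our lower bound combines these two ideas. \citet{KJH} use in their analysis the fact that a large variation of the empirical means across batches is unlikely. BAPS turns this variation into a sampling rule. To our knowledge this rule and the recursion~\eqref{e:rec} are new.

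The fixed confidence setting behaves differently. There, a constant expected number of batches is asymptotically enough \citep{JYTXX}; see also \citet{TD}. A very unlikely misleading first batch hardly affects an expected sample size, but it can determine an error exponent.

\section{Extensions to related settings}\label{s:ext}

\subsection{Best arm identification and the TopM problem}

Let $1\le M<K$, and assume that the $M$-th and $(M+1)$-th largest means differ. Let $\tau$ be their midpoint, and define $\Delta_k$, $H$ and $H_2$ from $\tau$ as above. These gaps are within a factor $2$ of the usual ones. \textit{The learner does not know $\tau$.} We write $\Pi_{\rm TopM}(K,R)$ for the optimal price.

The surprise weights do not involve $\tau$, so only the plug-in weights have to change. Sort the arms by decreasing empirical mean. If arm $k$ is in position $j$, let $\rho_k=M+1-j$ when $j\le M$, and $\rho_k=j-M$ otherwise. Given an input $N\ge1$, set
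\[
P=\max\{\log(eK),\,P_R(K,N)\},\qquad J_i=i^2u_i(P,N).
\]
Algorithm BAPS-M is Algorithm~\ref{alg} in which batch $r=R-i+1$ uses the weights
\begin{equation}\label{e:aM}
a_k=\frac1{4\rho_k\log(eK)}+\frac{\mathbf 1\{\rho_k\le J_i\}}{4J_i},
\end{equation}
and which outputs the $M$ empirically best arms. Each value of $\rho_k$ occurs at most twice, so $\sum_ka_k\le1$. Weights inversely proportional to the rank go back to \citet{ABM} and \citet{ABGMV}.

\begin{theorem}\label{t:topm}
Theorem~\ref{t:lb} holds for the TopM problem, for every $M$. Conversely, let $T\ge2KR$, and assume that the arms are $\sigma$-sub-Gaussian.
\begin{enumerate}
\item[(i)] With $\zeta=0$ and $N=K$, BAPS-M satisfies
\[
\err(T)\le2^{KR/2}\exp\Big(-\frac{c\,T}{\sigma^2H_2\,(\log K+K^{1/f_R})}\Big).
\]
\item[(ii)] Let $\ell$ and $\zeta$ be as in Theorem~\ref{t:ub}(ii), let $L\ge\ell$ and $N=L/\ell$. Then BAPS-M satisfies $\err(T)\le e^{-L}$ whenever
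\[
T\ \ge\ C\sigma^2L\,H_2\,\big(\log K+P_R(K,L/\ell)\big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:topm}
For all $1\le M<K$ and $R\ge1$,
\[
c\,\big(\log K+K^{1/f_R}\big)\ \le\ \Pi_{\rm TopM}(K,R)\ \le\ C\,\big(\log K+K^{1/f_R}\big).
\]
\end{corollary}

So the cost of not knowing the threshold and the cost of batching add up, rather than multiply.

\subsection{The number of batches for a given probability of error}

Fix a large enough constant $C_0$. For the TBP, let $R^*(K,L)$ be the least $R$ with the following property: for every $T\ge2KR$, some $R$-batch algorithm has $\err(T)\le e^{-L}$ on all Gaussian problems such that $T\ge C_0HL$. For the TopM problem, use the condition $T\ge C_0HL\log K$ instead.

\begin{corollary}\label{c:finite}
If $K\to\infty$ and $\log L/\log\log K\to\infty$, then for both problems
\[
R^*(K,L)=(1+o(1))\Big(\log_\varphi\log K+\frac{\log K}{\log L}\Big).
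\]
\end{corollary}

\paragraph{Conclusion} We found, up to universal constants, the trade-off between the number of batches and the error exponent for thresholding, best arm identification and the TopM problem. We do not know whether the same law holds for other combinatorial classes, such as spanning trees.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2018)]{ABGMV} Y.~Abbasi-Yadkori, P.~Bartlett, V.~Gabillon, A.~Malek and M.~Valko. Best of both worlds: stochastic \& adversarial best-arm identification. \textit{COLT}, 2018.
\bibitem[Agarwal et~al.(2017)]{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \textit{COLT}, 2017.
\bibitem[Audibert et~al.(2010)]{ABM} J.-Y.~Audibert, S.~Bubeck and R.~Munos. Best arm identification in multi-armed bandits. \textit{COLT}, 2010.
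\bibitem[Bubeck et~al.(2013)]{BWV} S.~Bubeck, T.~Wang and N.~Viswanathan. Multiple identifications in multi-armed bandits. \textit{ICML}, 2013.
\bibitem[Carpentier and Locatelli(2016)]{CL} A.~Carpentier and A.~Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \textit{COLT}, 2016.
\bibitem[Chen et~al.(2014)]{CLKLC} S.~Chen, T.~Lin, I.~King, M.~Lyu and W.~Chen. Combinatorial pure exploration of multi-armed bandits. \textit{NIPS}, 2014.
\bibitem[Degenne(2023)]{D} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. \textit{COLT}, 2023.
\bibitem[Jin et~al.(2024)]{JYTXX} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao and P.~Xu. Optimal batched best arm identification. \textit{NeurIPS}, 2024.
\bibitem[Karnin et~al.(2013)]{KKS} Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. \textit{ICML}, 2013.
\bibitem[Karpov and Zhang(2020)]{KZ} N.~Karpov and Q.~Zhang. Batched coarse ranking in multi-armed bandits. \textit{NeurIPS}, 2020.
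\bibitem[Komiyama et~al.(2022)]{KTH} J.~Komiyama, T.~Tsuchiya and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. \textit{NeurIPS}, 2022.
\bibitem[Komiyama et~al.(2025)]{KJH} J.~Komiyama, K.~Jang and J.~Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
\bibitem[Locatelli et~al.(2016)]{LGC} A.~Locatelli, M.~Gutzeit and A.~Carpentier. An optimal algorithm for the Thresholding Bandit Problem. \textit{ICML}, 2016.
\bibitem[Ouhamma et~al.(2021)]{ODGP} R.~Ouhamma, R.~Degenne, P.~Gaillard and V.~Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. \textit{NeurIPS}, 2021.
\bibitem[Perchet et~al.(2016)]{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \textit{Annals of Statistics}, 44(2), 2016.
\bibitem[Tao et~al.(2019)]{TZZ} C.~Tao, Q.~Zhang and Y.~Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. \textit{FOCS}, 2019.
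\bibitem[Tuynman and Degenne(2025)]{TD} A.~Tuynman and R.~Degenne. The batch complexity of bandit pure exploration. \textit{ICML}, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

The lower bounds use two standard facts. Let $\PP$ and $\QQ$ be the laws of a run in two environments. In both, each sample is conditionally Gaussian with variance $1$, and its mean may depend on the past. Let $V$ be the sum, over the pulls made, of the squared differences between the two means. Then $\KL(\QQ,\PP)=\E_\QQ[V]/2$, and for any event $E$,
\begin{align}
\KL(\QQ,\PP)&\ge\QQ(E)\log(1/\PP(E))-\log2,\label{e:kl}\\
\QQ(E)^2&\le e^{v}\,\PP(E)\qquad\text{if }V\le v\text{ on }E.\label{e:cs}
\end{align}
The first follows from the data processing inequality. The second follows from the Cauchy--Schwarz inequality, because $\E_\PP[(d\QQ/d\PP)^2e^{-V}]=1$.

\subsection{Proof of Theorem~\ref{t:lb} and of the lower bound in Theorem~\ref{t:topm}}

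\begin{proof}
\textbf{Step 0: Setting and notations.} For the TBP we take $\tau=0$ and call all $K'=K$ arms \textit{free}. For the TopM problem we may assume $M\le K/2$, by negating the samples if necessary. We give mean $0$ to one arm and a very large mean to $M-1$ arms. The other $K'=K-M\ge K/2$ arms are free.

One free arm, the \textit{hard arm}, will have mean $sg_0$ with $s\in\{-1,1\}$. All other free arms will have means below $-g_0$. In both problems the correct answer then depends on $s$. Moreover, since $|\tau|\le g_0/2$,
\[
H\le C\,G,\qquad\text{where }G=\sum_{k\text{ free}}\mu_k^{-2}.
\]

Let $P=P_R(K,R^8L)$ and $Q=P/3^8$. If $Q<2$, take $g_0^2=L/(8T)$ and place the other free arms so far away that $G\le2/g_0^2$. The divergence between the two signs is at most $L/4$, and the result follows from~\eqref{e:kl}. From now on $Q\ge2$. Define
\[
m_{-1}=m_0=1,\qquad m_i=Q\,i^8\,m_{i-1}\min(m_{i-2},L)\quad(1\le i\le R),\qquad m_{R+1}=K'.
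\]
Let $u_i=u_i(P,R^8L)$ and $h_i=((i+2)/2)^8$. We claim that $h_im_i\le u_i$ for $i\le R$. This holds for $i=-1,0$. Since $h_i/h_{i-1}\le(3/2)^8$ and $i^8/h_{i-2}=2^8$, induction gives
\[
h_im_i\le Q\,(3/2)^8\,u_{i-1}\min(2^8u_{i-2},\,i^8L)\le u_i .
\]
In particular $m_R\le K/25$. As $m_i\ge2m_{i-1}$ for $1\le i\le R$, we get $\sum_{i=1}^Rm_i\le K'$. Finally set
\[
\kappa=\frac{QL}{2^{14}\,T},\qquad g_i^2=\kappa\,(i+1)^2m_i\quad(0\le i\le R+1),\qquad t_i=\frac{512\,i^4\,T}{m_i}\quad(1\le i\le R).
\]
The $g_i>0$ are increasing, and
\begin{equation}\label{e:tg}
t_i\,g_{i-1}^2=\frac{L}{32\,i^2\min(m_{i-2},L)}.
\end{equation}

\textbf{Step 1: A random problem.} Choose the hard arm uniformly among the free arms, and choose $s$ uniformly. Each other free arm independently gets a \textit{level}. The level is $i\in\{1,\dots,R\}$ with probability $m_i/K'$, and $R+1$ otherwise. An arm of level $i$ has mean $-g_i$. Let $\PP$ be the joint law of the problem and of the run. We have $\E G\le\kappa^{-1}\sum_{i\ge0}(i+1)^{-2}\le2/\kappa$. Hence $G\le16/\kappa$ with probability at least $7/8$.

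\textbf{Step 2: A change of measure.} Number the batches backwards, so that batch $R$ comes first and batch $1$ last. An arm is \textit{exposed} from the first batch $i$ in which it is allotted more than $t_i$ pulls, this batch included. The \textit{liars} are the hard arm and the arms of a level $j\le R$ such that $m_j\le L$.

Under $\QQ$ the problem is drawn as under $\PP$. In batch $i$, an unexposed liar produces samples of mean $-g_{i-1}$ if it is the hard arm or if its level is at most $i-2$. All other samples have their true mean.

Because the $m_j$ at least double, the expected number of arms modified in batch $i$ is at most $2\min(m_{i-2},L)$. Each of them is pulled at most $t_i$ times, and its mean is changed by at most $2g_{i-1}$. By~\eqref{e:tg},
\begin{equation}\label{e:KLb}
\KL(\QQ,\PP)\le\sum_{i=1}^R4\min(m_{i-2},L)\,t_i\,g_{i-1}^2\le\frac L4 .
\end{equation}

\textbf{Step 3: The hard arm is rarely exposed.} Let $E_i$ be the event that the hard arm is first exposed in batch $i$. It is determined before the samples of that batch are drawn. Let $\QQ_i$ be obtained from $\QQ$ by replacing the hard arm with an ordinary arm of level $i$, which follows the rules of Step~2. Under $\QQ_i$ the event $E_i$ refers to this arm.

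Consider the environment in which all $K'$ free arms have independent levels and follow the rules of Step~2. At most $T/t_i$ arms get more than $t_i$ pulls. So a uniformly chosen free arm gets more than $t_i$ pulls with probability at most $T/(t_iK')$. Conditioning on this arm having level $i$, an event of probability $m_i/K'$, yields exactly $\QQ_i$. Therefore
\[
\QQ_i(E_i)\le\frac{T}{t_im_i}=\frac1{512\,i^4}.
\]

We now compare $\QQ$ and $\QQ_i$ on $E_i$, over the batches $j\ge i+1$. If $m_i\le L$, the arm produces samples of mean $-g_{j-1}$ in batch $j$ under both laws, so $V=0$. If $m_i>L$, the two means agree in batch $i+1$ and differ by at most $g_{j-1}$ in each batch $j\ge i+2$. For these $j$ we have $m_{j-2}>L$, so~\eqref{e:tg} gives $V\le\sum_j1/(32j^2)\le\log2$. In both cases~\eqref{e:cs} yields $\QQ(E_i)\le1/(16i^2)$. The hard arm is thus exposed with $\QQ$-probability at most $1/8$.

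\textbf{Step 4: Conclusion.} Let $F$ be the event that $G\le16/\kappa$ and that the hard arm is never exposed. Then $\QQ(F)\ge3/4$. Restricted to $F$, the joint $\QQ$-law of the position of the hard arm, the levels and the run is the same for both values of $s$. Hence the event $E$ that $F$ holds and the output is wrong satisfies $\QQ(E)\ge3/8$. By~\eqref{e:kl} and~\eqref{e:KLb}, $\PP(E)\ge e^{-L}/8$.

So some problem with $G\le16/\kappa$ has $\err(T)\ge e^{-L}/8$. Its complexity satisfies $H\le C/\kappa$, which means $T\ge cLHP$. If $L=T\ge K$, then $P$, $\kappa$ and the $m_i$ do not depend on $T$, and neither does the finite set of problems. The same is true in the case $Q<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ub}}

\begin{proof}
We show that, on a favorable event, a mistake forces some arm to have fewer pulls after the first batch than the algorithm gave it.

\textbf{Step 0: Notations.} Let $N=K$ in case (i) and $N=L/\ell$ in case (ii). Set
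\[
P=P_R(K,N),\qquad u_i=u_i(P,N),\qquad\bar u_i=\min(u_i,N),\qquad A=2^{28},\qquad\Lambda=\frac{T}{APH}.
\]
We will use that $u_{i+1}=Pu_i\bar u_{i-1}$, that $u_i\ge P\bar u_{i-1}\ge P$ for $i\ge1$, and that $u_R\ge K$. In case (ii), taking $C=8A$ gives $\Lambda\ge8\sigma^2L$, while $NR^2\zeta=4\sigma^2L$. So in both cases
\begin{equation}\label{e:zeta}
\zeta\le\frac{\Lambda}{i^2N}\qquad(1\le i\le R).
\end{equation}

\textbf{Step 1: A favorable event.} If batch $r$ contains $m\ge1$ samples of arm $k$, with average $x$, let $\chi_{k,r}=m(x-\mu_k)^2$. Otherwise let $\chi_{k,r}=0$. Put $z_k=\sum_r\chi_{k,r}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:z}
T_k(r)\big(\hat\mu_k(r)-\mu_k\big)^2\le z_k\quad\text{for all }r,\qquad\text{and hence}\qquad D_k(r)\le4z_k .
\end{equation}
Define
\[
\xi=\Big\{\sum_k(z_k-\zeta)_+\le\Lambda\Big\}.
\]
Given the earlier batches, the variables $(\chi_{k,r})_k$ are independent. Sub-Gaussianity implies that each $e^{\chi_{k,r}/(4\sigma^2)}$ has conditional mean at most $\sqrt2$. In case (i), Markov's inequality gives $\PP(\xi^c)\le2^{KR/2}e^{-\Lambda/(4\sigma^2)}$.

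In case (ii), we use $(z_k-\zeta)_+\le\sum_r(\chi_{k,r}-\zeta/R)_+$. Each $e^{(\chi_{k,r}-\zeta/R)_+/(4\sigma^2)}$ has conditional mean at most $1+\sqrt2/(2KR)$. So $\PP(\xi^c)\le e^{1-\Lambda/(4\sigma^2)}\le e^{-L}$.

It remains to show that the output is correct on $\xi$. We work on $\xi$ from now on. By~\eqref{e:z} the denominator in~\eqref{e:b} is at most $4\Lambda$. The weights computed after a batch $r\ge2$ therefore satisfy
\begin{equation}\label{e:Db}
D_k(r)\le4\zeta+4\Lambda b_k .
\end{equation}

\textbf{Step 2: A backward induction.} Suppose that the output is wrong. We prove the following statement for $i=1,\dots,R$.

\medskip\noindent
$(\mathrm I_i)$\quad With $r=R-i+1$, some arm $k$ satisfies
\[
\text{(a) }\ \frac{T_k(r)}T\le\frac{2^{-12}}{i^4u_i},\qquad
\text{(b) }\ B_k(r)\le\frac{2^{-11}A\Lambda}{i^2},\qquad
\text{(c) }\ D_k(r)\le\frac{80\Lambda}{i^2\bar u_{i-1}}\ \text{ if }r\ge2 .
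\]
This will finish the proof, since part (a) of $(\mathrm I_R)$ contradicts $T_k(1)\ge T/(4K)$.

As the output is wrong, there is an arm $k$ such that $\tau$ lies between $\mu_k$ and $\hat\mu_k(R)$. Both $\Delta_k$ and $|\hat\mu_k(R)-\tau|$ are then at most $|\hat\mu_k(R)-\mu_k|$. Also $z_k\le\Lambda+\zeta\le2\Lambda$ and $\Delta_k^{-2}\le H$. So~\eqref{e:z} gives $T_k(R)/T\le2/(AP)$, $B_k(R)\le3\Lambda$ and, if $R\ge2$, $D_k(R)\le8\Lambda$. This proves $(\mathrm I_1)$.

\textbf{Step 3: Two consequences of $(\mathrm I_i)$.} Let $i<R$ and let $k$ be given by $(\mathrm I_i)$. Write
\[
n=T_k(r-1),\quad n'=T_k(r),\quad y=\hat\mu_k(r-1)-\tau,\quad y'=\hat\mu_k(r)-\tau,\quad B=B_k(r-1).
\]
Let $a_k,b_k$ be the weights used in batch $r$. The definition of the algorithm and (a) give
\begin{equation}\label{e:ab}
a_k+b_k\le\frac{16i^2n'}{T}\le\frac{2^{-8}}{i^2u_i}.
\end{equation}
First, if $r-1\ge2$, then \eqref{e:zeta}, \eqref{e:Db} and \eqref{e:ab} yield $D_k(r-1)\le5\Lambda/(i^2\bar u_i)$. Since $i+1\le2i$, \textit{arm $k$ satisfies part (c) of $(\mathrm I_{i+1})$}.

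Second, we claim that
\begin{equation}\label{e:key}
\frac n{n'}\le\frac{512\,i^2B}{A\Lambda}\qquad\Longrightarrow\qquad B\le\frac{322\,\Lambda}{i^2\bar u_{i-1}}.
\end{equation}
Indeed, the left-hand inequality and (b) give
\[
B-\zeta=ny^2\le2n(y-y')^2+2\,\frac n{n'}\,n'y'^2\le2D_k(r)+\frac B2 .
\]
So $B\le4D_k(r)+2\zeta$, and we conclude with (c) and~\eqref{e:zeta}. Note that the right-hand inequality of~\eqref{e:key} implies part (b) of $(\mathrm I_{i+1})$.

\textbf{Step 4: The plug-in weights are large enough.} We show that $\theta\ge1/(32H)$ after every batch. It suffices to check that this value makes the sum of the weights~\eqref{e:a} at most $1$. We omit the batch from the notation.

The arms $l$ with $B_l/T_l\ge\Delta_l^2/16$ contribute at most $\sum_l1/(2H\Delta_l^2)=1/2$. Any other arm has $|\hat\mu_l-\tau|<\Delta_l/4$ and $\zeta<T_l\Delta_l^2/16$, so that $z_l-\zeta\ge T_l\Delta_l^2/2$ by~\eqref{e:z}. By the Cauchy--Schwarz inequality, these arms contribute at most
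\[
\sum_l\frac1{\Delta_l}\sqrt{\frac{2(z_l-\zeta)_+}{T}}\le\sqrt{\frac{2H\Lambda}T}\le\frac12 .
\]

\textbf{Step 5: Conclusion.} By Step~4, $a_k\ge\min\{n/(32HB),\sqrt{n/T}\}$. We check parts (a) and (b) of $(\mathrm I_{i+1})$ for arm $k$.

Suppose first that $n/(32HB)\le\sqrt{n/T}$. The first inequality of~\eqref{e:ab} gives $n/n'\le512\,i^2B/(AP\Lambda)$. So~\eqref{e:key} applies, and (b) holds. Moreover,
\[
\frac nT=\frac{n'}T\cdot\frac n{n'}\le\frac{2^{-12}}{i^4u_i}\cdot\frac{512\cdot322}{AP\,\bar u_{i-1}}\le\frac{2^{-12}}{(i+1)^4u_{i+1}} .
\]

Otherwise $\sqrt{n/T}\le a_k\le2^{-8}/(i^2u_i)$. Squaring this and using $u_i^2\ge u_{i+1}$ gives (a). Finally,
\[
B\le\frac{T}{32H}\sqrt{\frac nT}\le\frac{2^{-13}AP\Lambda}{i^2u_i}\le\frac{2^{-11}A\Lambda}{(i+1)^2},
\]
which is (b). This completes the induction.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{t:topm}}

\begin{proof}
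Take $P=\max\{\log(eK),P_R(K,N)\}$ and $\Lambda=T/(APH_2)$. Define $B_k$ by~\eqref{e:BD} with the unknown midpoint $\tau$; it is used only in the analysis.

If the output is wrong, one of the $M$ best arms is ranked below one of the others. For one of these two arms, $\tau$ lies between its mean and its empirical mean. Also $\Delta_k^{-2}\le H_2$ for all $k$. So Steps 0 to 3 of the previous proof apply unchanged, and it remains to deduce $(\mathrm I_{i+1})$ from $(\mathrm I_i)$. We keep the notation of Step~3.

\textbf{Step 4$'$: Ranks and gaps.} Consider the ranks after batch $r-1$, and the set of badly estimated arms
\[
W=\big\{l:\ |\hat\mu_l(r-1)-\mu_l|\ge\Delta_l/2\big\}.
\]
We claim that
\begin{equation}\label{e:rank}
J_i<\rho_k\le|W|+4H_2\,y^2 .
\end{equation}
The first inequality follows from~\eqref{e:aM}, since $a_k\le2^{-8}/J_i$ by~\eqref{e:ab}. For the second, suppose that $k$ is in position $M+\rho_k$; the other case is symmetric. At least $\rho_k$ of the arms in positions $1,\dots,M+\rho_k$ have their mean below $\tau$. If such an arm $l$ is not in $W$, then $y\le\hat\mu_l(r-1)-\tau<-\Delta_l/2$, so $\Delta_l<2|y|$. By definition of $H_2$, at most $4H_2y^2$ arms have such a gap.

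\textbf{Step 5$'$: Conclusion.} Suppose first that $\rho_k\le8H_2y^2$, so that $n\le8H_2B/\rho_k$. The first term of~\eqref{e:aM} gives $n'\ge T/(64\,i^2\rho_k\log(eK))$. Hence
\[
\frac n{n'}\le\frac{512\,i^2B\log(eK)}{AP\Lambda}\le\frac{512\,i^2B}{A\Lambda}.
\]
So~\eqref{e:key} applies, and (b) holds. Using $\rho_k>J_i=i^2u_i$,
\[
\frac nT\le\frac{8H_2B}{T\rho_k}\le\frac{8\cdot322}{A\,i^4u_{i+1}}\le\frac{2^{-12}}{(i+1)^4u_{i+1}} .
\]
Thus arm $k$ satisfies $(\mathrm I_{i+1})$.

Otherwise $|W|>J_i/2$ by~\eqref{e:rank}, and we change arm. The $\lceil|W|/2\rceil$ arms of $W$ with the largest gaps all have $\Delta_l^2\ge|W|/(2H_2)$. On $\xi$, one of them has $(z_l-\zeta)_+\le2\Lambda/|W|$. By~\eqref{e:zeta}, this arm satisfies
\[
\Delta_l^2\ge\frac{J_i}{4H_2},\qquad z_l\le\frac{5\Lambda}{i^2\bar u_i}.
\]
As $l\in W$, we have $\Delta_l\le2|\hat\mu_l(r-1)-\mu_l|$ and $|\hat\mu_l(r-1)-\tau|\le3|\hat\mu_l(r-1)-\mu_l|$. So~\eqref{e:z} gives
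\[
\frac{T_l(r-1)}T\le\frac{4z_l}{T\Delta_l^2}\le\frac{80}{A\,i^4u_{i+1}},\qquad
B_l(r-1)\le9z_l+\zeta\le\frac{46\Lambda}{i^2},
\]
and, if $r-1\ge2$, also $D_l(r-1)\le4z_l\le80\Lambda/((i+1)^2\bar u_i)$. Thus arm $l$ satisfies $(\mathrm I_{i+1})$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{c:tbp} and~\ref{c:topm}}

\begin{proof}
The upper bounds follow from part (i) of Theorems~\ref{t:ub} and~\ref{t:topm}. For the lower bounds, apply Theorem~\ref{t:lb} with $L=T\to\infty$. One problem of the finite set occurs for infinitely many $T$. It satisfies $1/H\ge cK^{1/f_R}$, and $\err(T)\ge e^{-T}/8$ for these $T$. So the price is at least $cK^{1/f_R}$.

For the term $\log K$ we repeat, for Gaussian arms, the argument of \citet{CL}. Assume $M\le K/2$ and let $K'=K-M$. In problem $0$, there are $M-1$ arms of mean $2K$, one arm of mean $0$, and arms $j=1,\dots,K'$ of mean $-j$. In problem $j$, arm $j$ has mean $+j$ instead. Its complexity satisfies
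\[
H^{(j)}\le\frac8{j^2}+\sum_{l\ge1}\frac1{(l+j/2)^2}+\frac1K\le\frac{11}j .
\]
In problem $0$, some arm $j$ is pulled at most $T/(j\log(K'+1))$ times in expectation. The divergence from problem $0$ to problem $j$ is then at most $22\,T/(H^{(j)}\log(K'+1))$. If the price is finite, the error on problem $0$ is at most $1/2$ for large $T$. Then~\eqref{e:kl} shows that the error on problem $j$ is at least $\frac14\exp(-44\,T/(H^{(j)}\log(K'+1)))$. Some $j$ occurs infinitely often, so the price is at least $c\log K$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:elim}}

\begin{proof}
Let $Q=\lfloor(K/2)^{1/R}\rfloor$. If $Q<2$ the claim follows from Corollary~\ref{c:tbp}. Otherwise take, for each $j=0,\dots,R$, a group of $Q^j$ arms with squared gap $Q^j$. Place the remaining arms so far from $\tau$ that $H\le R+2$.

The smallest final count in group $j$ is at most $T/Q^j$. The final counts of an elimination algorithm take at most $R$ non-zero values. So these $R+1$ smallest counts cannot all lie in their disjoint intervals $(T/Q^{j+1},T/Q^j]$. In every run, some arm therefore has $T_k(R)\Delta_k^2\le T/Q$.

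If the price is finite, the error is at most $1/2$ for large $T$. There is then an arm $k$ such that, with probability at least $1/(2K)$, the output is correct and $T_k(R)\Delta_k^2\le T/Q$. Reflect $\mu_k$ across $\tau$, which leaves $H$ unchanged. By~\eqref{e:cs}, the error on the new problem is at least $(2K)^{-2}e^{-4T/Q}$. Some $k$ occurs infinitely often, so the price is at least $Q/(4(R+2))$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:finite}}

\begin{proof}
For $2\le P\le\min(N,K)$, let $I(P,N)$ be the least $i$ such that $u_i(P,N)\ge K$. We have $u_i=P^{f_i}$ until one step after the sequence reaches $N$, and at that point $u_i\le P^2N^3$. Each later step multiplies it by $PN$. Hence
\[
I(P,N)=\log_\varphi\frac{\log\min(N,K)}{\log P}+\frac{\log K}{\log(PN)}+O(1).
\]
Suppose that $P=O(\log K)$ and $\log N\sim\log L$. The second term is then equivalent to $\log K/\log L$. The first differs from $\log_\varphi\log K$ by $O(\log\log\log K+\log(2+\log K/\log L))$. So $I(P,N)$ is equivalent to the expression in the corollary, and is at most $\log K$ for large $K$.

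For the upper bound take $R=I(2,L/\log^5K)$. For large $K$ we have $\ell\le\log^5K$, so $P_R(K,L/\ell)\le2$. Part (ii) of Theorems~\ref{t:ub} and~\ref{t:topm} gives $R^*\le R$.

For the lower bound, apply Theorem~\ref{t:lb} with $R=R^*\le\log K$ and with $L-3$ in place of $L$. It yields a problem with $\err(T)>e^{-L}$. This problem must violate the budget condition in the definition of $R^*$. Therefore $P_{R^*}(K,L\log^8K)\le C'\log K$ for some $C'$ depending only on $C_0$. That is, $R^*\ge I(C'\log K,\,L\log^8K)$.
\end{proof}

\end{document}
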